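# FORESIGHT AND POLICY FORECASTS IN DISCRETE CONTROL PROCESSES

Claude

*Autonomous unpublished manuscript*

The unobserved component of utility has two standard interpretations. In static random utility theory (McFadden (1981)) it is a trait which the agent already knows. In the discrete control processes of Rust (1985) it is news: his conditional independence assumption (A6) leaves the agent as ignorant of $\epsilon_{t+1}$ as the statistician is. The assumption is usually discussed and tested as a restriction on serial correlation, but it also specifies when the agent learns his shocks. Suppose that the model passes a very severe test, predicting the law of $\{i_t,x_t\}$ exactly under every utility function we could assign to the agent. Does it follow that he cannot see his shocks coming? If not, how wrong can the model's policy forecasts be?

The bus engine problem of Rust (1985, 1987) shows what is at stake. One maintenance manager learns each month's unobserved costs in that month. A second knows from the outset what they will be in every contingency, and is uncertain only about mileage. We shall see that the two can generate the same dynamic logit data under every schedule of operating and replacement costs announced in advance. Now offer both an unexpected rebate on engines. The second manager chose his earlier actions to suit what he intended to do next, so he is less often close to indifference, and he responds less.

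Our main result measures this effect. Suppose that payoffs change unexpectedly at date $t$, by any amount and for any length of time. Let $W$ be the expected gain from adjusting behavior to the change, given the observed history. For a price change, $W$ is the Harberger triangle under the discounted demand curve. Let $W^\circ$ be the usual dynamic logit forecast of $W$. We allow arbitrary dependence among the shocks and arbitrary advance information about them, subject only to agreement with the dynamic logit under all announced payoff schedules. Then

$$(1)\qquad \kappa_t\,W^\circ\le W\le W^\circ ,$$

where $\kappa_0=1$ and

$$(2)\qquad \kappa_{t+1}=1-\beta\,p(x_{t+1}|x_t,i_t)\,\big[1-P(i_t|x_t)\,\kappa_t\big].$$

Here $\beta$ is the discount factor, and $p$ and $P$ are the transition and choice probabilities which make up Rust's likelihood function. Neither constant in (1) can be improved, at any history. The upper bound holds for general shock distributions, so conditional independence is always the most optimistic of the observationally equivalent assumptions. The lower bound is sharp because the dynamic logit, random transitions included, is exactly the behavior of an agent who knows all his shocks at date 0. No other choice model has such a representation at every discount factor, and the dynamic probit has one at none.

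The closest earlier work concerns deterministic transitions. There the dynamic logit is a nested logit over paths, whose consistency with static utility maximization goes back to McFadden (1978). Cardell (1997) and Galichon (2022) give its representation by independent components, and Fosgerau, Frejinger and Karlström (2013) treat the undiscounted case. With random transitions the agent chooses among contingent plans, the recursion averages values between maximizations, and these results no longer apply.

The distinction between uncertainty and heterogeneity is studied by Cunha, Heckman and Navarro (2005), using data on later outcomes, and by de Paula and Tamer (2026) for treatment choice. Frick, Iijima and Strzalecki (2019) characterize dynamic random utility using choices among lotteries. Hu and Shum (2012) and Berry and Compiani (2023) study identification with serially correlated unobservables. The counterfactual bounds for dynamic choice in Norets and Tang (2014), Christensen and Connault (2023) and Kalouptsidi, Kitamura, Lima and Souza-Rodrigues (2026) reflect ignorance of the payoffs or of the shock distribution, and keep Rust's timing. The gap in (1) remains when payoffs are known and behavior has been observed under every payoff schedule.

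Section 2 sets out the control problem under general information. Section 3 constructs the clairvoyant agent and shows that the construction singles out the logit. Section 4 proves (1), and finds the exact identified set for one-period changes and for deterministic transitions. Section 5 shows that announcements which depend on a fair coin suffice to detect foresight.

## 2. Solution of the Control Problem under General Information

The discount factor $\beta\in(0,1)$, the transition law $p$ and the initial state $x_0$ are fixed throughout. Our notation is as follows.

| Symbol | Meaning |
|---|---|
| $X$, $C=\{1,\dots,N\}$ | Finite sets of observed states and of alternatives, $N\ge2$. |
| $h=(x_0,i_0,\dots,x_t)$ | A node: a history whose transitions have positive probability. Its date is $\lvert h\rvert=t$, its initial segments are $h_0,\dots,h_t$, and its successors are written $hiy$. |
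| $g\succeq h$ | Node $g$ belongs to the subtree which starts at $h$. |
| $a(hiy)=\beta p(y\mid x_t,i)$ | Discounted transition probability. We put $w(h)=\prod_{s=1}^t a(h_s)$. |
| $u(h,i)$ | A payoff schedule: any bounded function. Stationary utilities $u(x_t,i)$ are a special case. |
| $1_h$ | The schedule which pays one unit at $h$, whatever is chosen there. |

A *model* is a specification of the agent's shocks and information which satisfies two assumptions.

**(H1)** The information at $h$ is a $\sigma$-field $\mathcal F_h$, with $\mathcal F_h\subseteq\mathcal F_{hiy}$. Choosing $i$ at $h$ yields $u(h,i)+\epsilon(h,i)$, where $\epsilon(h,i)$ is $\mathcal F_h$-measurable. Shocks and information do not depend on $u$. States are drawn from $p$, independently of all the $\mathcal F_h$.

**(H2)** $\sum_t\beta^tEM_t<\infty$, where $M_t=\max\{|\epsilon(h,i)|:|h|=t,\ i\in C\}$.

Thus we keep the part of (A6) which denies the agent private information about future observed states, and drop the rest. A model is *clairvoyant* if $\mathcal F_h=\mathcal F_{h_0}$ for all $h$. A strategy $\sigma$ specifies an $\mathcal F_h$-measurable choice $\sigma(h)$ at every node.

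**Lemma 1** Under (H1) and (H2), for each $u$ there are integrable random variables $V(h;u)$ satisfying

$$(3)\qquad V(h;u)=\max_iQ(h,i;u),\qquad Q(h,i;u)=u(h,i)+\epsilon(h,i)+\sum_ya(hiy)E[V(hiy;u)|\mathcal F_h],$$

such that $V(h;u)$ is the greatest expected discounted payoff from $h$ onward, given $\mathcal F_h$. It is attained by the strategy $\sigma_u$ which always selects the least maximizing index in (3).

The proof is in Appendix 1. For a schedule $\delta$, define its *path sum* from $h$ to be $\sum_{k\ge0}\beta^k\delta(h_{t+k},i_{t+k})$, regarded as a function of the infinite path through $h$. By Lemma 1, $V(h;u+\delta)$ depends on $\delta$ only through this function, is nondecreasing in it, and rises by $c$ when a constant $c$ is added to it.

The *benchmark* is Rust's model: $\epsilon(h,\cdot)=\epsilon_{|h|}$, where the vectors $\epsilon_t$ are independent with density $q$, and $\epsilon_t$ is learned at date $t$. Let $G(r)=E\max_i[r(i)+\epsilon_0(i)]$ be the social surplus function, and denote its partial derivatives by subscripts.

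**(H3)** The density $q$ has finite first moments, $G$ is twice continuously differentiable, and $G_i>0$ for all $i$.

We maintain (H1)–(H3) from now on. The benchmark's expected value $v(h;u)$ and choice probabilities are given by

$$(4)\qquad v(h;u)=G(r(h;u)),\qquad r(h,i;u)=u(h,i)+\sum_ya(hiy)v(hiy;u),\qquad P(i|h;u)=G_i(r(h;u)).$$

Every bounded array $r$ arises from some schedule, since (4) can be solved for $u$. Put $\pi(h;u)=\prod_{s<t}P(i_s|h_s;u)$.

We call a model *equivalent* if, for every $u$, the process $\{i_t,x_t\}$ generated by $\sigma_u$ has the same law as in the benchmark. This means that $\sigma_u$ prescribes the actions in $h$ with probability $\pi(h;u)$. An equivalent model has the benchmark's likelihood function for every parameterization of the payoffs.

The effect of an announced lump sum at $h$ on the probability of getting there is described by

$$\rho_h(c)=\pi(h;u+c1_h)/\pi(h;u),\qquad \eta(h)=\rho_h'(0).$$

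A lump sum $c$ at $hiy$ raises $r(h,i)$ by $a(hiy)c$, and affects earlier choices only through $v(h)$. Therefore

$$(5)\qquad \eta(h_0)=0,\qquad \eta(hiy)=a(hiy)\big[G_{ii}/G_i+G_i\,\eta(h)\big],$$

with the derivatives evaluated at $r(h;u)$. For the logit, $G_{ii}/G_i=1-G_i$, so $\kappa(h)=1-\eta(h)$ obeys (2).

Now fix $u$ and a node $h\ne h_0$, and abbreviate $\pi=\pi(h;u)$, $\rho=\rho_h$. Given any integrable $\mathcal F_h$-measurable $Y$, put $Y$ in place of $V(h;u)$ in (3) and solve backward to $h_0$. Let $A(Y)$ be the event that the least maximizers prescribe the actions in $h$. Let $w(h)\Phi(Y)$ be the expectation of the resulting value at $h_0$.

**Lemma 2**

(a) If $Y\le Y'$, then $A(Y)\subseteq A(Y')$.

(b) $\Phi(Y')-\Phi(Y)\ge E[1_{A(Y)}(Y'-Y)]$.

(c) In a clairvoyant model, $A(Y)$ and $A(Y')$ coincide on $\{Y=Y'\}$.

(d) Suppose that the model is equivalent and that $u'=u$ off the subtree at $h$. Let $Y=V(h;u)$, $Y'=V(h;u')$ and $d=v(h;u')-v(h;u)$. Then

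$$\Pr A(Y')=\pi\rho(d),\qquad \Phi(Y')-\Phi(Y)=\pi\int_0^d\rho(c)\,dc .$$

**Proof** For $s<t$, $Q(h_s,i_s)$ is nondecreasing in $Y$, and the other $Q(h_s,j)$ do not involve $Y$. This gives (a). Next, write $V,V'$ for the values obtained from $Y,Y'$, and $\sigma$ for the choices obtained from $Y$. Since $\sigma$ remains feasible,

$$V'(h_s)-V(h_s)\ge 1\{\sigma(h_s)=i_s\}\,a(h_{s+1})\,E[V'(h_{s+1})-V(h_{s+1})|\mathcal F_{h_s}].$$

Iteration gives (b). In a clairvoyant model the recursion is pointwise, which gives (c).

The first formula in (d) follows from equivalence and (4). By (b), the functions $c\mapsto\Phi(Y'+c)$ and $c\mapsto\Phi(Y+d+c)$ are convex with the same subgradient $\pi\rho(d+c)$, so their difference is constant. Applying (b) in both directions bounds the absolute value of this difference by $\|Y'-Y-d\|_\infty\,\pi\rho(d+c)$. The norm is finite because $u'-u$ is bounded, and $\rho(d+c)\to0$ as $c\to-\infty$. Hence $\Phi(Y')=\Phi(Y+d)$, and integrating the subgradient gives the second formula. Q.E.D.

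## 3. Derivation of the Clairvoyant Model

We call a random variable *Gumbel* if it has the mean zero distribution function $\exp(-e^{-z-\gamma})$, where $\gamma$ is Euler's constant. The *logit case* is $G(r)=\log\sum_ie^{r(i)}$. Recall that if the $\zeta_i$ are independent Gumbel variables, then $\max_i[r(i)+\zeta_i]-G(r)$ is Gumbel and is independent of the maximizing index, which equals $i$ with probability $G_i(r)$.

Bellman's equation also discounts and averages, and the Gumbel family is not closed under these operations. The next lemma shows that an independent shock can restore it. The inequality in its proof is that of Alzer (2018) and Ouimet (2018); see also Karp and Prilepkina (2016). The case of a single weight is the distribution of Cardell (1997) and Galichon (2022).

**Lemma 3** Let $a_1,\dots,a_k>0$ with $\sum_ya_y\le1$. There is a mean zero random variable $\xi$ with

$$(6)\qquad Ee^{s\xi}=\frac{e^{-\gamma s}\,\Gamma(1-s)}{\prod_ye^{-\gamma a_ys}\,\Gamma(1-a_ys)},\qquad s<1.$$

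If $\xi,\zeta_1,\dots,\zeta_k$ are independent and the $\zeta_y$ are Gumbel, then $\xi+\sum_ya_y\zeta_y$ is Gumbel.

**Proof** A Gumbel variable $\zeta$ satisfies

$$\log Ee^{s\zeta}=\log\Gamma(1-s)-\gamma s=\int_0^\infty(e^{sz}-1-sz)\frac{dz}{z(e^z-1)} .$$

Hence $a\zeta$ is infinitely divisible with Lévy density $1/[z(e^{z/a}-1)]$. For $a\le1$, convexity gives $e^{z/a}-1\ge(e^z-1)/a$. It follows that

$$\frac1{z(e^z-1)}-\sum_y\frac1{z(e^{z/a_y}-1)}\ge0 .$$

Take $\xi$ to be the mean zero infinitely divisible variable with this Lévy density and no Gaussian part. Q.E.D.

**Theorem 1** In the logit case, let the shocks $\epsilon(h,i)$ be independent, with the law (6) for the weights $a_y=a(hiy)$, and let all of them be known at date 0. This clairvoyant model is equivalent. Moreover, for every $u$ and $h$:

(a) $V(h;u)-v(h;u)$ is Gumbel.

(b) The choices $\sigma_u(g)$, $g\succeq h$, have laws $P(\cdot|g;u)$. These choices and $V(h;u)$ are mutually independent.

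**Proof** By Lemma 3 and Jensen's inequality, $Ee^{\pm\epsilon(h,i)/2}\le Ee^{\pm\zeta/2}<\infty$. There are at most $N(N\#X)^t$ shocks of date $t$, so $EM_t=O(1+t)$ and (H2) holds.

Fix $u$ and a horizon $T$. At nodes $g$ of date $T$ put $V^T(g)=v(g;u)+\zeta_g$, using new independent Gumbel variables. Define $V^T$, $Q^T$ and $\sigma^T$ at earlier nodes by (3), without conditional expectations. We prove (a) and (b) for these objects, with choices restricted to dates before $T$, by backward induction.

Suppose they hold at the successors of $h$. Distinct successors depend on disjoint families of shocks. By Lemma 3, the variables

$$Q^T(h,i)-r(h,i;u)=\epsilon(h,i)+\sum_ya(hiy)\big[V^T(hiy)-v(hiy;u)\big],\qquad i\in C,$$

are independent and Gumbel. By the induction hypothesis, they are jointly independent of all choices after $h$. The property of maxima recalled above now gives (a) and (b) at $h$.

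Finally,

$$|V^T(h)-V(h;u)|\le\beta^{T-|h|}\max_{|g|=T}|V^T(g)-V(g;u)|,$$

and the maximum has expectation $O(T)$. Thus $V^T\to V$ and $Q^T\to Q$ in $L^1$. The limits $Q(h,i;u)$, $i\in C$, are independent and continuously distributed, so ties have probability zero and $\sigma^T(h)\to\sigma_u(h)$ in probability. All finite dimensional laws pass to the limit. Part (b) at $h_0$ implies equivalence. Q.E.D.

The law of the shocks does not involve $u$. The dynamic logit is therefore a static random utility model over contingent plans, in which all unobserved variation is permanent heterogeneity. Ordinarily such heterogeneity reveals itself through history dependence. Here the past selects agents on $V(h;u)$ alone, and by (b) this selection says nothing about their later choices.

We next ask which other benchmarks have a clairvoyant equivalent.

**Theorem 2**

(a) If $q$ is a multivariate normal density, there is no equivalent clairvoyant model, whatever $\beta$ and $p$ may be.

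(b) Fix $q$ and a deterministic $p$. Equivalent clairvoyant models exist for a sequence of discount factors tending to 1 if and only if $G(r)=\lambda^{-1}\log\sum_ic_ie^{\lambda r(i)}$ for some positive $\lambda,c_1,\dots,c_N$.

**Proof** Suppose an equivalent clairvoyant model exists. Take $h\ne h_0$ and $i\ne j$, and raise $u(h,i)$. On the event that $j$ is selected at $h$ after the increase, it was also selected before, and $V(h)$ is unchanged. By Lemma 2(c), $\pi(h;u)P(j|h;u)$ cannot rise. Its logarithmic derivative is $\eta(h)G_i+G_{ij}/G_j$, evaluated at $r(h;u)$. Now $\eta(h)$ depends only on the values of $r$ before $h$, and $r(h;u)$ can be chosen separately. Hence, for every $h$ and $u$,

$$(7)\qquad \eta(h)\le\lambda:=\inf_{r,\ i\ne j}\frac{-G_{ij}(r)}{G_i(r)G_j(r)}<\infty .$$

At date 1, (5) and (7) give $a(h_0iy)\,G_{ii}/G_i\le\lambda$ for all $r$. Since $G_i\to0$ as $r(i)\to-\infty$, this shows that $\lambda>0$ and that $G_i$ decays at most exponentially. Normal choice probabilities decay faster, which proves (a).

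For (b), take the same vector $r$ at every node and follow the path on which $i$ is always chosen. By (5), $\eta$ converges along this path to $\beta G_{ii}/[G_i(1-\beta G_i)]$. Letting $\beta\to1$ in (7) yields $G_{ii}\le\lambda G_i(1-G_i)$. On the other hand, $\sum_jG_j=1$ and the definition of $\lambda$ give

$$G_{ii}=\sum_{j\ne i}(-G_{ij})\ge\lambda\sum_{j\ne i}G_iG_j=\lambda G_i(1-G_i).$$

Equality must hold term by term, so $G_{ij}+\lambda G_iG_j=0$ for $i\ne j$. Thus $G_ie^{\lambda G}$ depends on $r(i)$ alone. Adding $c$ to all coordinates multiplies it by $e^{\lambda c}$, so it equals $c_ie^{\lambda r(i)}$. Summing over $i$ gives the stated form. The converse is Theorem 1 after a change of location and scale. Q.E.D.

For the nested logit we can locate the critical discount factor.

**Corollary 1** Let $G(r)=\log\sum_n\big(\sum_{j\in n}e^{r(j)/\tau}\big)^\tau$, where $0<\tau\le1$ and the nests $n$ partition $C$. Suppose there are at least two nests, not all singletons, and that $p$ is deterministic. An equivalent clairvoyant model exists if and only if $\beta\le\tau$.

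**Proof** Alternatives in different nests give $\lambda\le1$ in (7). If $i$ shares its nest, then $G_{ii}/G_i\to1/\tau$ as $r(i)\to-\infty$, so (7) at date 1 requires $\beta\le\tau$.

Conversely, for $j\in n$ put $\epsilon(h,j)=\nu(h,n)+\tau\xi(h,j)$. Here the $\nu$ and $\xi$ are independent and have the law (6) with the single weights $\tau$ and $\beta/\tau$, respectively. In the induction of Theorem 1 we now have $Q^T(h,j)=r(h,j;u)+\nu(h,n)+\tau\zeta_j$ with independent Gumbel $\zeta_j$. Maximize first within nests and then across them. By Lemma 3, the maximum less $G(r)$ is Gumbel and is independent of the maximizer, whose probabilities are $G_j(r)$. The rest of the proof is unchanged. Q.E.D.

## 4. Bounds on the Effect of an Unannounced Policy

A *surprise at* $h\ne h_0$ is a pair of schedules $u,u'$ which agree off the subtree at $h$. The agent follows $\sigma_u$, and on reaching $h$ he is told that $u'$ applies. A general unannounced change at date $t$ amounts to one such surprise at each node of that date.

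Let $Y,Y',d$ be as in Lemma 2(d), and put $Z=Y'-Y$ and $A=A(Y)$. The mean gain of the agents who reach $h$ is $D=E[Z|A]$. In the benchmark it is $d$. Let $\mu$ be the mean gain they would receive by continuing with $\sigma_u$, namely the expected path sum of $u'-u$ from $h$ under the old law of $\{i_t,x_t\}$. This mechanical effect is the same in all equivalent models. The gain from adjustment and its benchmark forecast are

$$W=D-\mu,\qquad W^\circ=d-\mu .$$

If the surprise is a rebate of $s$ per engine, the envelope theorem shows that $W$ is the integral, over rebates from 0 to $s$, of the induced increase in expected discounted replacements. Bounds on $W/W^\circ$ therefore also bound the slope of this demand curve at $s=0$, relative to its forecast, whenever the slope exists.

**Theorem 3** In every equivalent model, and for every surprise, $W\le W^\circ$.

**Proof** The schedule $u'-d1_h$ has value $Y'-d$ at $h$ and the same benchmark value there as $u$. By Lemma 2(d), $\Phi(Y'-d)=\Phi(Y)$. Lemma 2(b) then gives $E[1_A(Z-d)]\le0$. Q.E.D.

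For the lower bound we first normalize the surprise, using the payoff transformation of Ng, Harada and Russell (1999). For $g\succeq h$ let

$$d(g)=v(g;u')-v(g;u),\qquad \delta(g,j)=r(g,j;u')-r(g,j;u)-d(g),$$

and let $\delta=0$ elsewhere. On the subtree, $u'-u=\delta(g,j)+d(g)-\sum_ya(gjy)d(gjy)$. The last two terms telescope in expectation under any strategy, so $V(g;u')=V(g;u+\delta)+d(g)$ in every model. Replacing $u'$ by $u+\delta$ changes neither $W$, nor $W^\circ$, nor any choice from $h$ onward. For the rest of this section we therefore take $u'=u+\delta$ and $d(g)=0$ for all $g$. In particular $W^\circ-W=-D$.

Let $\Delta_g$ be the path sum of $\delta$ from $g$, and let $m=\|\delta\|_\infty/(1-\beta)$. Then $|\Delta_g|\le m$ and $|Z|\le m$.

We shall compare the surprise with an announced option which pays $f=(\Delta_g-z)^+$. This option is itself the path sum of a bounded schedule. To see this, let $f_k$ be the minimum of $f$ over the paths which share the first $k+1$ nodes and choices from $g$. Pay $f_0$ at $g$, and $\beta^{-k}(f_k-f_{k-1})$ after $k$ periods. These payments are bounded because $0\le f-f_k\le2m\beta^{k+1}$.

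Let $b_g(z)$ be the amount by which the option raises $v(g;u)$. By the remark after Lemma 1, $b_g$ is nonincreasing and 1-Lipschitz, with $b_g(z)=-z$ for $z\le-m$ and $b_g(z)=0$ for $z\ge m$. Write $b=b_h$ and define

$$(8)\qquad L=\int_{-m}^m\big[\rho(b(z))-1\big]\big[1+b'(z)\big]\,dz .$$

This number depends on the benchmark alone. The idea of taking the maximum of old and shifted new utilities comes from static welfare analysis; see Dagsvik and Karlström (2005). In our setting it produces an inequality, since the agent may not yet know which of the two he will prefer.

**Theorem 4** In every equivalent model, and for every surprise, $W\ge W^\circ-L$. Equality holds in an equivalent clairvoyant model if the surprise changes payoffs only at $h$, or if $p$ is deterministic.

**Proof** Let $Y_z=\max(Y,Y'-z)$ and $A_z=A(Y_z)$. Then $Y_{-m}=Y'+m$, $Y_m=Y$, and $A\subseteq A_z$. For $z<z'$, Lemma 2(b) gives

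$$(z'-z)\Pr(A_{z'},Z>z')\le\Phi(Y_z)-\Phi(Y_{z'})\le(z'-z)\Pr(A_z,Z>z).$$

The function $z\mapsto\Pr(A_z,Z>z)$ is monotone. Summing over fine partitions and using Lemma 2(d), we obtain

$$\pi\int_0^m\rho(c)\,dc=\Phi(Y'+m)-\Phi(Y)=\int_{-m}^m\Pr(A_z,Z>z)\,dz .$$

Also $\pi(D+m)=\int_{-m}^m\Pr(A,Z>z)\,dz$. Subtracting,

$$(9)\qquad -D=\frac1\pi\int_{-m}^m\Pr(A_z\setminus A,\ Z>z)\,dz-\int_0^m[\rho(c)-1]\,dc .$$

Let $u^z$ be $u$ plus the option $(\Delta_h-z)^+$. The option is at least $0$ and at least $\Delta_h-z$, so $V(h;u^z)\ge Y_z$. By Lemma 2(a) and (d),

$$(10)\qquad \Pr(A_z\setminus A,\ Z>z)\le\Pr(A_z)-\pi\le\pi\,[\rho(b(z))-1].$$

Insert (10) in (9) and substitute $c=b(z)$ in the last integral. The result is $-D\le L$.

In a clairvoyant model the first inequality in (10) is an equality, by Lemma 2(c). In either of the two stated cases, $\Delta_h$ is determined by the agent's plan and does not depend on the draws of the state. The payoff of each plan under $u^z$ is then the larger of its payoff under $u$ and its payoff under $u'$ less $z$. Hence $V(h;u^z)=Y_z$, and the second inequality is also an equality. Q.E.D.

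In the logit case these bounds take a simple form. Define

$$K(g)=\sum_jP(j|g;u)\log\frac{P(j|g;u)}{P(j|g;u')},$$

and let $K_k$ be the expectation of $K$ at the node reached $k$ periods after $h$, under the old law of the process. We can now prove our main result.

**Theorem 5** In the logit case, $W^\circ=\sum_k\beta^kK_k$, and every equivalent model satisfies

$$(11)\qquad \kappa(h)\,W^\circ\ \le\ \sum_{k=0}^\infty\beta^k\big[1-\eta(h)\beta^k\big]K_k\ \le\ W\ \le\ W^\circ$$

for every surprise at $h$. Furthermore:

(a) If the surprise changes payoffs only at $h$, or if $p$ is deterministic, the values of $W$ in equivalent models form exactly the interval $[W^\circ-L,\ W^\circ]$.

(b) For every $\beta$, $p$, $u$ and $h\ne h_0$, the infimum of $W/W^\circ$ over equivalent models and surprises with $W^\circ>0$ is $\kappa(h)$.

(c) In the model of Theorem 1, $W<W^\circ$ for every surprise with $W^\circ>0$.

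**Proof** The normalized surprise is $\delta(g,j)=\log[P(j|g;u')/P(j|g;u)]$, so $W^\circ=-\mu=\sum_k\beta^kK_k$. The first inequality in (11) is immediate and the last is Theorem 3. By Theorem 4, the middle one follows once we show that $L\le\eta(h)\sum_k\beta^{2k}K_k$.

We first show that

$$(12)\qquad \rho_h(c)-1\le\eta(h)(e^c-1),\qquad c\ge0 .$$

This is trivial at $h_0$. Assume it at $h$, and write $a=a(hiy)$, $P=P(i|h;u)$, $\kappa=\kappa(h)$, $\theta=e^{ac}$ and $\chi=1-P+P\theta$. A lump sum $c$ at $hiy$ multiplies $P$ by $\theta/\chi$ and raises $v(h)$ by $\log\chi$. Since $\theta/\chi\le1+(1-P)(\theta-1)$,

$$\rho_{hiy}(c)=\frac\theta\chi\,\rho_h(\log\chi)\le\kappa\frac\theta\chi+(1-\kappa)\theta\le1+(1-\kappa P)(\theta-1).$$

Now $\theta-1\le a(e^c-1)$ and $a(1-\kappa P)=\eta(hiy)$, which proves (12). Consequently $L\le\eta(h)I(b_h)$, where

$$I(\phi)=\int_{-\infty}^{\infty}\big(e^{\phi(z)}-1\big)\big(1+\phi'(z)\big)\,dz .$$

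We bound $I(b_h)$ by recursion. If $\phi$ is Lipschitz, equals $c-z$ for $z\le-m$, and vanishes for $z\ge m$, then

$$(13)\qquad I(\phi)=\int_{-m}^m(e^\phi-1)\,dz-\big(e^{c+m}-1-c-m\big).$$

Fix $g\succeq h$ with current state $x$, and write $P_j=P(j|g;u)$ and $\delta_j=\delta(g,j)$. On paths through $gjy$ we have

$$(\Delta_g-z)^+=\beta\big(\Delta_{gjy}-(z-\delta_j)/\beta\big)^+ .$$

Hence (4) gives

$$e^{b_g(z)}=\sum_jP_je^{\phi_j(z)},\qquad \phi_j(z)=\beta\,\bar b_j\Big(\frac{z-\delta_j}\beta\Big),\qquad \bar b_j=\sum_yp(y|x,j)\,b_{gjy}.$$

Formula (13) applies to $b_g$ with $c=0$ and to $\phi_j$ with $c=\delta_j$. Since $\sum_jP_je^{\delta_j}=1$ and $\sum_jP_j\delta_j=-K(g)$, it yields

$$I(b_g)=K(g)+\sum_jP_jI(\phi_j).$$

A change of variable, with $e^{\beta s}-1\le\beta(e^s-1)$ and $1+\bar b_j'\ge0$, gives $I(\phi_j)\le\beta^2I(\bar b_j)$. The right side of (13) is convex in $\phi$ for fixed $c$, so $I(\bar b_j)\le\sum_yp(y|x,j)I(b_{gjy})$. Altogether,

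$$I(b_g)\le K(g)+\beta^2\sum_{j,y}P_j\,p(y|x,j)\,I(b_{gjy}).$$

The numbers $I(b_g)$ are bounded by $2me^m$. Iteration gives $I(b_h)\le\sum_k\beta^{2k}K_k$, and (11) follows.

For (a), the benchmark attains the upper endpoint, and by Theorem 4 the model of Theorem 1 attains the lower one. Let a private lottery at date 0 assign the agent to one of these two models. The mixture is equivalent. Both components reach $h$ with the same probability, so $W$ is affine in the mixing weight and takes every intermediate value.

For (b), take surprises which change payoffs only at $h$. Then every $I(\phi_j)$ at $h$ vanishes, so $W^\circ=K(h)=I(b)$. The integrands of $L$ and $I(b)$ vanish unless $0<b(z)\le m$, and $[\rho(c)-1]/(e^c-1)\to\eta(h)$ as $c\to0$. Thus $L/W^\circ\to\eta(h)$ as $m\to0$. Together with (a) and (11), this proves (b).

For (c), unwind the pointwise recursion along the path to $h$. This gives

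$$\Phi(Y)=E\max(Y,\Theta)+\text{constant},\qquad A=\{Y>\Theta\}\ \text{a.s.},$$

for a threshold $\Theta$ which is independent of the shocks in the subtree. The threshold is a maximum of $t$ terms. The $s$th is a positive multiple of $\max_{j\ne i_s}Q(h_s,j;u)$ plus a remainder. These $t$ rival values are independent shifted Gumbel variables, and they are independent of the remainders. Hence $\Theta$ is continuously distributed with full support. Since $\Phi(Y')=\Phi(Y)$,

$$-\pi D=\Phi(Y')-\Phi(Y)-E[1_AZ]=E\big[\,|Y'-\Theta|\,;\ \Theta\text{ lies between }Y\text{ and }Y'\big].$$

This is positive unless $Y'=Y$ almost surely.

Suppose that $Y'=Y$, and let $\bar\Delta(\sigma)$ be the average of $\Delta_h$ over state paths under the plan $\sigma$. Since $Y'\ge Y+\bar\Delta(\sigma_u)$, we have $\bar\Delta(\sigma_u)\le0$ almost surely. By Theorem 1(b), $\sigma_u$ has full support in the product topology, in which $\bar\Delta$ is continuous. So $\bar\Delta\le0$ for every plan. But $E\bar\Delta(\sigma_{u'})$ is a sum, with positive weights, of the relative entropies of $P(\cdot|g;u')$ with respect to $P(\cdot|g;u)$. It is positive when $W^\circ>0$, a contradiction. Q.E.D.

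The bounds (11) require only the two fixed points which are computed in any policy experiment. Part (c) shows that no surprise which changes behavior has a point identified effect. For a given surprise lasting several periods under random transitions, we do not claim that $W^\circ-L$ is attained.

Formula (2) shows when foresight matters. With deterministic transitions, $\beta=.95$, and a long run of choices each having probability $.9$, $\kappa$ approaches $.05/.145\approx.34$. The true response to a small one-period surprise may then be a third of the forecast.

In a bus problem, suppose instead that $\beta$ is near one, that the likeliest mileage increment has probability $.65$, and that every past decision had probability at least $.99$. Then $\kappa>.98$, so the usual forecast is nearly right whatever the manager knows. If he then makes a replacement which had probability $.01$, and the likeliest increment follows, $\kappa$ falls to about $.36$. An unlikely choice may have been made with later choices in view, and the forecast is least reliable just after one.

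## 5. Detection of Foresight by Randomized Announcements

It remains to ask what evidence would establish Rust's timing. The central consequence of (A6) in his Theorem 3 is that the expected value function does not depend on the unobservables. Accordingly, say that a model has *no foresight* if, for every node $h\ne h_0$ with predecessor $h^-$, the difference

$$E[V(h;u)|\mathcal F_{h^-}]-v(h;u)$$

does not depend on $u$.

Such a term can be absorbed into the current shock. Then $Q(h,i;u)=r(h,i;u)+\tilde\epsilon(h,i)$, with $\tilde\epsilon$ free of $u$. In an equivalent model, varying $r$ in the formula for $\pi(h;u)$ traces out the joint distribution function of the differences of $\tilde\epsilon$ along any branch. They are independent over time, with the law implied by $q$. An equivalent model without foresight thus has Rust's decision rule.

A *coin experiment* announces at date 0 that a fair coin will be tossed on arrival at $h$. The coin determines whether $u$ or $u'$ applies on the subtree. The value of arriving is $(Y+Y')/2$, so the agent takes the actions leading to $h$ on the event $A((Y+Y')/2)$. The benchmark predicts that this event has probability $\pi\rho(d/2)$.

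**Theorem 6** For an equivalent model, each of the following statements implies the others.

(a) The model has no foresight.

(b) $W=W^\circ$ for every surprise.

(c) The benchmark prediction is correct in every coin experiment.

**Proof** Statement (a) says that $E[Y'-Y|\mathcal F_{h^-}]=d$ for every surprise. The event $A(Y)$ belongs to $\mathcal F_{h^-}$, and depends on $Y$ only through $E[Y|\mathcal F_{h^-}]$. Hence (a) implies (b) and (c).

For the converses, fix a surprise at $h=h^-iy$, and subtract a lump sum from $u'$ so that $d=0$. Put

$$T=Q(h^-,i;u)-\max_{j\ne i}Q(h^-,j;u),\qquad T'=T+a(h)E[Y'-Y|\mathcal F_{h^-}].$$

We must show that $T'=T$.

Add $n1_{h^-}+(c/a(h))1_h$ to both schedules. This adds $c$ to $T$ and to $T'$. As $n\to\infty$, the benchmark probability of the actions leading to $h^-$ tends to one. By equivalence the same is true in the model under either schedule. It is also true in the coin experiment, by Lemma 2(a), since $Y'-Y$ is bounded.

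Let $H(c)$ be the benchmark probability of choosing $i$ at $h^-$ after $r(h^-,i;u)$ is raised by $c$. Passing to the limit gives

$$\Pr(T+c>0)\le H(c)\le\Pr(T+c\ge0)\qquad\text{for all }c,$$

and likewise for $T'$. Since $H$ is continuous, $T$ and $T'$ have the same continuous distribution.

Under (c), the same argument shows that $(T+T')/2$ has this distribution too. All three variables are integrable, so strict convexity of $s\mapsto\sqrt{1+s^2}$ forces $T=T'$.

Under (b), passing to the limit gives $E[(T'-T)1\{T+c>0\}]=0$. Exchanging the two schedules gives $E[(T'-T)1\{T'+c>0\}]=0$. Therefore

$$E\big[(T'-T)\big(1\{T'+c>0\}-1\{T+c>0\}\big)\big]=0$$

for every $c$. The integrand is nonnegative, and integrating over $c$ yields $E(T'-T)^2=0$. Q.E.D.

Rust's two examples of policy experiments, a change in replacement cost and a change in utilization, thus differ in what they can reveal. In the logit case no announced change in costs distinguishes the two managers. The law (6) depends on $p$, however, and a coin toss, which is the simplest addition to the transition law, does distinguish them.

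## Appendix 1. Existence of an Optimal Strategy

We prove Lemma 1. Let $S_T=\sum_{s\ge T}\beta^{s-T}(\|u\|_\infty+M_s)$. By (H2), $\beta^TES_T\to0$.

Let $V^T$ solve (3) up to date $T$ and vanish afterward. Backward induction and the law of iterated expectations give, for $|h|\le T$,

$$|V^T(h)-V^{T-1}(h)|\le\beta^{T-|h|}\,E\big[\|u\|_\infty+M_T\,\big|\,\mathcal F_h\big].$$

Hence $V^T(h)$ converges almost surely and in $L^1$. The limit $V$ satisfies (3), and $|V(h)|\le E[S_{|h|}|\mathcal F_h]$.

Given a strategy $\sigma$, iterate the inequality $V(g)\ge Q(g,\sigma(g))$ from $h$ to date $T$. This shows that $V(h)$ is at least the conditional expected payoff of $\sigma$ before $T$, plus the remainder

$$E\Big[\sum_{g\succeq h,\ |g|=T}\frac{w(g)}{w(h)}\,R(g)\,V(g)\ \Big|\ \mathcal F_h\Big],$$

where $R(g)$ indicates that $\sigma$ prescribes the actions leading from $h$ to $g$. Each $R(g)$ is $\mathcal F_g$-measurable, and $\sum_gR(g)w(g)/w(h)=\beta^{T-|h|}$. The remainder therefore has $L^1$ norm at most $\beta^{T-|h|}ES_T$, which tends to zero. Thus $V(h)$ is at least the conditional expected payoff of $\sigma$. For $\sigma=\sigma_u$ every inequality is an equality. Q.E.D.
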